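\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\def\e{\varepsilon}
\def\s{\sigma}
\def\la{\lambda}
\def\E{{\bf E}\,}
\def\R{{\bf R}}
\def\T{{\bf T}}
\def\DD{{\cal D}}
\def\EE{{\cal E}}
\def\GG{{\cal G}}
\def\HH{{\cal H}}
\def\MM{{\cal M}}
\def\NN{{\cal N}}
\def\RR{{\cal R}}
\def\re{{\rm Re}\,}
\def\cqfd{\hfill$\square$\medbreak}

\title{On the Least Supremum of Some Dirichlet Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small $\sup_t|\sum\e_nd(n)n^{-1/2-it}|$ can be made by a choice of signs
$\e_n$, the sum being over the integers $n\le N$ with no prime factor exceeding $y$.
For $d\equiv1$ and all $2\le y\le N$, the least supremum has the exact order
$y^{1/2}(\log y)^{-1}\ell^{1/4}$, where $\ell=1+\min\{\log y,\log(N/y)\}$.
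Independent random signs are worse on average by a factor of order at least
$\ell^{1/4}$. For regular multiplicative weights such that $d(p)^2$ has mean
$\kappa\in(0,4)$, the exponent $1/4$ becomes $\kappa/4$. The divisor function, for
which $\kappa=4$, is covered up to a factor $(1+\log\ell)^2$.
\end{abstract}

\section{Introduction}

Let $d(n)\ge0$ be weights and let $\e_n=\pm1$ be signs. Write $P^+(n)$ for the largest
prime factor of $n$, with $P^+(1)=1$. For $2\le y\le N$ we consider
$$
\DD(s)=\sum_{n\in\EE}\e_nd(n)n^{-s},\qquad \EE=\{1\le n\le N:\ P^+(n)\le y\}.
$$
Polynomials of this kind which stay small on a whole vertical line are used to separate
the abscissas of uniform and absolute convergence of Dirichlet series. The usual way to
find them is to draw the signs at random.

The problem lives on a torus. Let $\T$ be the unit circle and $\tau=\pi(y)$. For
$z=(z_p)_{p\le y}\in\T^\tau$, let $z(n)$ be the completely multiplicative function with
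$z(p)=z_p$. By Kronecker's theorem, as Bohr noticed,
\begin{equation}\label{bohr}
\sup_{t\in\R}|\DD(\s+it)|=\|Q\|_\infty,\qquad
Q(z)=\sum_{n\in\EE}\e_nd(n)n^{-\s}z(n).
\end{equation}

Take first $d\equiv1$. If $y=N$ and $0\le\s<1/2$, independent Rademacher signs give a
mean supremum of order $N^{1-\s}/\log N$, by results of Hal\'asz and Queff\'elec
\cite{Q}. No choice of signs gives a smaller order, since by Bohr's inequality the
supremum is at least $\sum_{p\le N}p^{-\s}$.

Lifshits and Weber studied the mean supremum for $y<N$, first for $\s<1/2$ in
\cite{LW1}, then for $\s=1/2$ in \cite{LW2}. The latter paper also treats weights. Put
$$
\ell=1+\min\{\log y,\ \log(N/y)\},\qquad L=1+\log\ell .
$$
For Rademacher signs, the lower bound of \cite{LW2} reads
\begin{equation}\label{lw}
\E\sup_{t\in\R}\Big|\sum_{n\in\EE}\e_nn^{-1/2-it}\Big|
\ge c\,\frac{\sqrt y}{\log y}\,\ell^{1/2},
\end{equation}
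and it is shown there to be sharp when $\tau\ge(N\log\log N)^{1/2}$. Weber \cite{W}
showed that it is sharp up to a factor $(\log\log\tau)^{1/2}$ when $\tau=o(\log N)$.

Bohr's inequality accounts only for the factor $\sqrt y/\log y$ in (\ref{lw}). Is the
remaining factor $\ell^{1/2}$ forced on all signs, or is it the price of choosing them
independently? We have not found this question in the literature. We show that exactly
half of the exponent is forced. Thus our object is
$$
M_\s(N,y)=\min_{\e_n=\pm1}\ \sup_{t\in\R}|\DD(\s+it)|.
$$

The weights will be non-negative multiplicative functions such that, for some positive
$C,H,\kappa$,
\begin{equation}\label{weights}
d(p^\nu)\le C\nu^H\quad(\nu\ge1),\qquad
\sum_{p\le x}d(p)^2=\frac{\kappa x}{\log x}+O\Big(\frac x{\log^2x}\Big).
\end{equation}

{\bf Example 1.} The coefficients $d_\alpha(n)$ of $\zeta(s)^\alpha$, $\alpha>0$,
satisfy (\ref{weights}) with $\kappa=\alpha^2$. So $\kappa=1$ for $d\equiv1$, and
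$\kappa=4$ for the divisor function $d_2$.
\medskip

{\bf Example 2.} The indicator of the squarefree integers has $\kappa=1$. That of the
sums of two squares has $\kappa=1/2$.

\begin{thm}\label{t1}
Let $d\ge0$ be multiplicative and satisfy $(\ref{weights})$, and let $2\le y\le N$.

a) Upper bound. For any fixed $\delta>0$,
$$
M_{1/2}(N,y)\le C\,\frac{\sqrt y}{\log y}\,\ell^{\kappa/4}\times
\begin{cases}
1,&\text{if }\kappa<4,\\
L^2,&\text{if }\kappa=4,\\
L,&\text{if }\kappa\ge4\text{ and }y\ge N^{1/2+\delta}.
\end{cases}
$$

b) Lower bound. For every $\kappa>0$ and all complex $\e_n$ of modulus one,
$$
\sup_{t\in\R}|\DD(1/2+it)|\ge c\,\frac{\sqrt y}{\log y}\,\ell^{\kappa/4}.
$$
The positive constants depend only on $d$ and, in the third case of a), on $\delta$.
\end{thm}

\begin{rem}\label{r1}\rm
For $\kappa<4$ the order of $M_{1/2}(N,y)$ is thereby determined for all $N$ and $y$.
For instance, if $d\equiv1$ and $3\le y\le\sqrt N$, it is
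$\tau^{1/2}(\log\tau)^{-1/4}$. With Rademacher signs the mean supremum is at least
$c\sqrt y\,(\log y)^{-1}\ell^{\kappa/2}$; see the end of Section 2.
\end{rem}

\begin{rem}\rm
Some restriction on $\kappa$ is needed. We show in Section 3 that the exponent
$\kappa/4$ is no longer the right one when $\kappa>6$ and $y\le N^{1/3}$. We do not
determine the exact order for $\kappa\ge4$. Section 3 also shows that random signs can
be beaten on the lines $0\le\s<1/2$, when $d\equiv1$, $y\ge N^{1/2+\delta}$ and
$N/y\to\infty$.
\end{rem}

\begin{rem}\rm
The closest earlier results concern $L^1$ norms. The norm in $L^1$ of
$\sum_{n\le x}d_\alpha(n)n^{-1/2}z(n)$ has order $(\log x)^{\alpha^2/4}$ for
$1\le\alpha<2$. This is due to Gerspach \cite{G}, following Bondarenko, Heap and Seip
\cite{BHS}; see \cite{Ham} for recent work on lower moments. Lemma \ref{cut} below is a
variant of the upper estimate. Part b) is an easy application of hypercontractivity,
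in the manner of \cite{DFOOS}. The substance of the theorem is part a), where one
sequence of real signs must serve at all points of the torus.
\end{rem}

\section{Proof of Theorem \ref{t1}.}

A prime $p$ close to $y$ contributes to the supremum the modulus of a polynomial in the
smaller primes. If these polynomials are independent for different $p$, a uniform law
of large numbers replaces their moduli by their first moments. We make the first
moments small by giving each polynomial the structure of a random Euler product.

Three difficulties arise. Euler products are huge at exceptional points, so we impose
the structure only on a small divisor of each integer. The condition $n\le N$ breaks
the product. Finally, an integer may have two prime factors close to $y$, which then
have to share its small primes. Each of the last two difficulties leads to the
threshold $\kappa=4$.

Constants implied by $\ll$ have the same dependence as in the theorem. Put
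$a_n=d(n)n^{-1/2}$ and $\la=\log y$. Let $\Omega(n)$ count the prime factors of $n$
with multiplicity, so that $\Omega(n)\le d_2(n)$. By (\ref{weights}), $d$ is bounded by
a power of $d_2$, whence $a_n\ll1$. Partial summation gives
\begin{equation}\label{mertens}
\sum_{p\le x}a_p^2=\kappa\log\log x+c_d+O(1/\log x),
\end{equation}
and therefore
\begin{equation}\label{mass}
\sum_{P^+(n)\le y}a_n^2\ll\la^\kappa,\qquad
\sum_{P^+(n)\le y}a_n^2d_2(n)\ll\la^{2\kappa}.
\end{equation}
Since $1\le\|Q\|_\infty\le\sum_{P^+(n)\le y}a_n<\infty$, the theorem is trivial for
bounded $y$. We assume that $y$ is large.
\medskip

{\bf Proof of the upper bound.} Set
$$
Y=y\la^{-\kappa-2},\qquad D=\la^{2\kappa+4},\qquad
w=e^{(\ell-1)/20}=\min(y,N/y)^{1/20}.
$$
The primes in $(Y,y]$ will be called {\it large}. With
$\theta_p=(1+\log(y/p))^\kappa$, Chebyshev's estimate yields
\begin{equation}\label{large}
\sum_{p\ {\rm large}}a_p^2\ll\frac{\log\la}\la,\qquad
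\sum_{p\ {\rm large}}a_p\theta_p^{1/2}\ll\frac{\sqrt y}\la .
\end{equation}

{\it A factorization.} For $h\ge0$, call block $h$ the set of primes with
$e^{h-1}<\log p\le e^h$. Let $n_h$ be the largest divisor of $n$ composed of primes of
block $h$. Let $I$ be the largest positive integer with $e^I\le(\ell-1)/40$, or $I=0$
if there is none. Then $e^I\le\ell\ll e^I$.

For $h<I$, let $\GG_h$ be the set of integers $b$ composed of primes of block $h$ and
such that
$$
d_2(b)\le e^{(I-h)/2}.
$$
For $\HH\subset\{0,\dots,I-1\}$, let $\MM(\HH)$ be the set of products
$\prod_{h\in\HH}b_h$ with $b_h\in\GG_h$. Every $m\in\MM(\HH)$ satisfies $m\le w$,
because for $I\ge1$
$$
\log m\le\sum_{h<I}e^he^{(I-h)/2}\le2e^I .
$$

For $0\le j\le I$ put $\MM_j=\MM(\{0,\dots,j-1\})$. Let $\RR_j$ be the set of $r$ such
that $P^+(r)\le Y$, $r_h=1$ for all $h<j$, and, if $j<I$, $r_j\notin\GG_j$. The sets
$\RR_j$ are disjoint. Every $n$ with $P^+(n)\le Y$ has a unique representation
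\begin{equation}\label{fact}
n=mr,\qquad m\in\MM_j,\quad r\in\RR_j,\quad 0\le j\le I.
\end{equation}
Indeed, $j$ must be the first index with $n_j\notin\GG_j$, or $I$ if there is none.

We divide $\EE$ into four parts, always with $m,r$ as in (\ref{fact}):
\begin{itemize}
\item $\EE_0$ consists of the $n$ with $P^+(n)\le Y$;
\item $\EE_1$ consists of the $n=pmr$ with $p$ large and $\Omega(r)\le D$;
\item $\EE_2$ consists of the $n=pp'mr$ with $p<p'$ large and $\Omega(r)\le D$;
\item $\EE_3$ is the rest.
\end{itemize}
Accordingly $Q=Q_0+Q_1+Q_2+Q_3$. If $N\le Y^2$, then $\EE_2$ and $\EE_3$ are empty.
If $N>Y^2$, then $\ell\asymp\la$.
\medskip

{\it The signs.} Let $g$ be the random multiplicative function whose values at the
prime powers are independent and uniform on $\{1,i,-1,-i\}$. We turn it into a
sequence of signs by the Gray map of coding theory,
\begin{equation}\label{gray}
\chi(m)=\frac{1+i}2\,g(m)+\frac{1-i}2\,\overline{g(m)}\ \in\{-1,1\}.
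\end{equation}
For $m\ne n$ we have $\E g(m)\overline{g(n)}=\E g(m)g(n)=0$, so the $\chi(m)$ are
orthonormal.

For each large $p$ take copies $\chi_p,\chi'_p,\chi''_p$ of $\chi$, and take Rademacher
variables $\xi_n$, $n\ge1$, all these being independent. Write $m=m'm''$, where $m'$
collects the blocks of even index and $m''$ those of odd index. Define
$$
\e_n=
\begin{cases}
\xi_n,& n\in\EE_0\cup\EE_3,\\
\xi_{pr}\,\chi_p(m),& n=pmr\in\EE_1,\\
\xi_{pp'r}\,\chi'_p(m')\,\chi''_{p'}(m''),& n=pp'mr\in\EE_2.
\end{cases}
$$
By (\ref{bohr}), $M_{1/2}(N,y)\le\sum_{k=0}^3\E\|Q_k\|_\infty$.
\medskip

{\it The polynomials $Q_0$ and $Q_3$.} The Kahane--Salem--Zygmund inequality
(\cite{K}, Chapter 6) states that, for a sum over integers with $P^+(n)\le x$ and
$\Omega(n)\le\Delta$, where $x,\Delta\ge2$,
\begin{equation}\label{ksz}
\E\sup_z\Big|\sum\xi_nc_nz(n)\Big|\ll\Big(\pi(x)\log\Delta\sum|c_n|^2\Big)^{1/2}.
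\end{equation}
We apply it separately to the ranges $\Omega(n)\le D$ and
$D^\nu<\Omega(n)\le D^{\nu+1}$, $\nu\ge1$. By (\ref{mass}), the sum of $a_n^2$ over
$\Omega(n)>D^\nu$ is $\ll\la^{2\kappa}D^{-\nu}$. Hence
\begin{equation}\label{q0}
\E\|Q_0\|_\infty\ll(\pi(Y)\log\la)^{1/2}(\la^{\kappa/2}+\la^{-2})\ll\frac{\sqrt y}\la .
\end{equation}
An element of $\EE_3$ is divisible by the square of a large prime, or by three distinct
large primes, or has $\Omega(n)>D$. Thus
$$
\sum_{n\in\EE_3}a_n^2\ll\frac{\la^\kappa}Y+\la^\kappa\Big(\frac{\log\la}\la\Big)^3+\la^{-4}
\ll\la^{\kappa-3}\log^3\la,
$$
and the same argument gives
\begin{equation}\label{q3}
\E\|Q_3\|_\infty\ll\frac{\sqrt y}\la\,\la^{\kappa/2-1}\log^2\la .
\end{equation}

{\it First moments.} Call a random multiplicative function $X$ {\it admissible} if its
values at the prime powers are independent, of modulus one, and satisfy
$\E X(p^\nu)=\E X(p^\nu)^2=0$. The $X(m)$ are then orthonormal, and $X(m)m^{it}$ is
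admissible as well. Put
$$
F_h=\sum_{b\in\GG_h}a_bX(b),\qquad 0\le h<I.
$$

\begin{lem}\label{euler}
For admissible $X$, $1\le q\le2$ and $\HH\subset\{0,\dots,I-1\}$,
$$
\Big(\E\prod_{h\in\HH}|F_h|^q\Big)^{1/q}\ll e^{\kappa q|\HH|/4}.
$$
\end{lem}

{\bf Proof.} Insert $u=\sum_{\nu\ge1}a_{p^\nu}X(p^\nu)$ in the expansion
$$
|1+u|^q=1+q\,\re u+\frac{q^2}4|u|^2+\frac{q(q-2)}4\,\re u^2+O(|u|^3).
$$
As $\E u=\E u^2=0$, we get $\E|1+u|^q=1+q^2a_p^2/4+O(p^{-3/2})$. By (\ref{mertens}),
the complete Euler product over block $h$ has $L^q$ norm at most
$\exp(\kappa q/4+O(e^{-h}))$. Its difference from $F_h$ has second moment at most
$e^{-(I-h)/2}\sum_ba_b^2d_2(b)\ll e^{-(I-h)/2}$, where $b$ runs over the integers
composed of primes of block $h$. So
$$
(\E|F_h|^q)^{1/q}\le\exp\big(\kappa q/4+O(e^{-h}+e^{-(I-h)/4})\big).
$$
The $F_h$ are independent and the errors have a bounded sum. \cqfd

The next lemma deals with the condition $n\le N$.

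\begin{lem}\label{cut}
Fix $z$ and $\HH\subset\{0,\dots,I-1\}$, and let
$$
S(x)=\sum_{m\in\MM(\HH),\ m\le x}a_m\chi(m)z(m).
$$
(i) For any non-random positive measure $\mu$ on $(0,\infty)$ of finite mass $|\mu|$,
$$
\E\Big(\int|S|^2d\mu\Big)^{1/2}\ll|\mu|^{1/2}\,L\,e^{\kappa|\HH|/4}.
$$
(ii) If $\kappa<4$ and $\HH=\{0,\dots,j-1\}$, then
$$
\E|S(w)|+\E\Big(\frac1\ell\int_0^\ell|S(e^v)|^2dv\Big)^{1/2}\ll\ell^{\kappa/4}.
$$
Both estimates are uniform in $z$ and $\HH$.
\end{lem}

{\bf Proof.} The functions $gz$ and $\overline gz$ are admissible. By (\ref{gray}) and
the triangle inequality, we may therefore replace $\chi z$ by an admissible $X$.

(i) We may suppose that $\mu$ is a probability on the integers $x\in[1,w]$. Let
$0<\eta\le1$. Let $\phi_x$ be the trapezoidal function equal to $1$ on $[0,\log x]$
and to $0$ outside $[-\eta,\log x+\eta]$. Its Fourier transform is bounded,
independently of $x$, by
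$$
\psi(t)=\min\{2\ell,\ 2/|t|,\ 4/(\eta t^2)\}.
$$
By Fourier inversion, with $m$ running over $\MM(\HH)$,
$$
|S(x)|\le\int_\R\psi(t)\Big|\sum_ma_mX(m)m^{it}\Big|\,dt
+\Big|\sum_{x<m<xe^\eta}a_mX(m)\phi_x(\log m)\Big|.
$$
The first term does not depend on $x$. By Lemma \ref{euler} its mean is
$\ll\log(e\ell/\eta)\,e^{\kappa|\HH|/4}$. Since $x$ is an integer,
$\sum_{x<m<xe^\eta}1/m\le\eta$. By the Cauchy--Schwarz inequality, the second term has
second moment at most
$$
\Big(\eta\sum_{m\le w}\frac{d(m)^4}m\Big)^{1/2}\ll(\eta\,\ell^A)^{1/2}
$$
for some $A=A(d)>0$. It remains to take $\eta=\ell^{-A}$.

(ii) As $S(w)=F_0\cdots F_{j-1}$, the first term is covered by Lemma \ref{euler}. For
$0\le h\le j$, let $S^{(h)}$ be defined like $S$, with $\{h,\dots,j-1\}$ in place of
$\HH$. Put $T_h=F_hS^{(h+1)}-S^{(h)}$. For $x\ge1$ we have $S^{(j)}(x)=1$, and so
\begin{equation}\label{tele}
S(x)=S(w)-\sum_{h<j}F_0\cdots F_{h-1}\,T_h(x).
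\end{equation}
With $b\in\GG_h$ and $m\in\MM(\{h+1,\dots,j-1\})$,
$$
T_h(x)=\sum_{b,m}a_ba_mX(b)X(m)\,{\bf 1}_{\{m\le x<bm\}}.
$$
Thus $T_h$ is independent of $F_0\cdots F_{h-1}$. The Fourier transform of
$v\mapsto T_h(e^v)$ is the product of the two independent functions
$$
B(t)=\sum_ba_bX(b)\frac{1-b^{-it}}{it},\qquad G(t)=\sum_ma_mX(m)m^{-it}.
$$

Fix $q$ with $1<q<\min(2,4/\kappa)$, and let $q'=q/(q-1)$. Since $\log b\le e^hd_2(b)$
and $\sum_ba_b^2d_2(b)^2\ll1$, orthogonality gives
$$
(\E|B(t)|^q)^{1/q}\le(\E|B(t)|^2)^{1/2}\ll\min(e^h,1/|t|).
$$
Lemma \ref{euler} gives $(\E|G(t)|^q)^{1/q}\ll e^{\kappa q(I-h)/4}$. By the
inequalities of H\"older and Hausdorff--Young,
\begin{align*}
\E\Big(\frac1\ell\int_0^\ell|T_h(e^v)|^2dv\Big)^{1/2}
&\le\E\Big(\frac1\ell\int_\R|T_h(e^v)|^{q'}dv\Big)^{1/q'}\\
&\ll\ell^{-1/q'}\Big(\int_\R\E|B(t)|^q\,\E|G(t)|^q\,dt\Big)^{1/q}\\
&\ll e^{-(I-h)/q'}\,e^{\kappa q(I-h)/4}.
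\end{align*}
Also $\E|F_0\cdots F_{h-1}|\ll e^{\kappa h/4}$. So the term of index $h$ in
(\ref{tele}) contributes
$$
\ll\ell^{\kappa/4}\exp\Big(-(I-h)(q-1)\Big(\frac1q-\frac\kappa4\Big)\Big).
$$
By the choice of $q$, these bounds have sum $\ll\ell^{\kappa/4}$. \cqfd

{\it Removing the supremum.} For $k=1$ or $2$, collect the terms of $Q_k$ having the
same value of $u=n/m$, that is, $u=pr$ or $u=pp'r$:
$$
Q_k(z)=\sum_u\xi_uz(u)c_u(z).
$$
Each $c_u(z)$ is a linear form in the vector $(z(m))_{m\le w}$, and is independent of
$\xi$. For large $p$ put
$$
V_p(z)=\sum_{u:\ p|u}|c_u(z)|^2 .
$$
Until the end of the proof of a), sums over $p$ and $p'$ run over the large primes.

\begin{lem}\label{cond}
For $k=1,2$, integrating with respect to $\xi$ only,
$$
{\bf E}_\xi\|Q_k\|_\infty\ll\sup_z\sum_pV_p(z)^{1/2}
+\Big(Y\sup_z\sum_pV_p(z)\Big)^{1/2}.
$$
\end{lem}

{\bf Proof.} Let $Z$ be the supremum of $|Q_k|$ over the coordinates indexed by the
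large primes. It is a function of the other $\pi(Y)$ coordinates. As $Q_k$ has degree
at most $2D$, Bernstein's inequality gives $\|Q_k\|_\infty\le2\max_\Gamma Z$, where
$\Gamma\subset\T^{\pi(Y)}$ is a grid of angular mesh at most $1/(4D)$. We can take
$\log|\Gamma|\ll\pi(Y)\log\la\ll Y$.

At each point of $\Gamma$, $Z$ is the norm of a Rademacher sum whose weak variance is
at most $\sum_u|c_u|^2\le\sum_pV_p$. By Talagrand's concentration inequality
(\cite{LT}, Theorem 4.7), $Z-{\bf E}_\xi Z$ is subgaussian with variance parameter
$\ll\sum_pV_p$. Hence
$$
{\bf E}_\xi\max_\Gamma Z\le\max_\Gamma{\bf E}_\xi Z+C\Big(Y\sup_z\sum_pV_p\Big)^{1/2}.
$$

It remains to show that ${\bf E}_\xi Z\ll\sum_pV_p^{1/2}$. For $k=1$ this is immediate,
because $Z=\sum_p|\sum_r\xi_{pr}z(r)c_{pr}|$. For $k=2$ we use the Gaussian comparison
of \cite{LW1,LW2}. Separate real and imaginary parts, and replace the Rademacher
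variables by Gaussian ones. This bounds ${\bf E}_\xi Z$ by a constant times
$$
\E\sup_{\alpha_p,\beta_{p'}\in[-1,1]}\ \sum_{p<p'}s_{pp'}\gamma_{pp'}\alpha_p\beta_{p'},
\qquad s_{pp'}^2=\sum_r|c_{pp'r}|^2,
$$
where the $\gamma_{pp'}$ are independent standard normal variables. The increment of
this process between $(\alpha,\beta)$ and $(\tilde\alpha,\tilde\beta)$ has variance at
most
$$
2\sum_pV_p\big[(\alpha_p-\tilde\alpha_p)^2+(\beta_p-\tilde\beta_p)^2\big].
$$
By the Slepian--Sudakov--Fernique lemma, its mean supremum is at most that of
$\sum_p(2V_p)^{1/2}(\gamma_p\alpha_p+\gamma'_p\beta_p)$, with independent standard
normal $\gamma_p,\gamma'_p$. This is $\ll\sum_pV_p^{1/2}$. \cqfd

The bound $m\le w\le y^{1/20}$ gives the following uniform law of large numbers.

\begin{lem}\label{lln}
Let $\NN_p$ be independent random seminorms on ${\bf C}^{[w]}$, indexed by some of the
large primes, with $\NN_p(x)\ll a_pw\la^{\kappa/2}\|x\|_\infty$. Then, the suprema
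being over $\|x\|_\infty\le1$,
$$
\E\sup\Big|\sum_p(\NN_p-\E\NN_p)\Big|\ll y^{1/10},\qquad
\E\sup\Big|\sum_p(\NN_p^2-\E\NN_p^2)\Big|\ll y^{-1/3}.
$$
\end{lem}

{\bf Proof.} Let $b_p=a_pw\la^{\kappa/2}$ and $s\in\{1,2\}$. The unit ball has a
$1/y$-net of at most $(Cy)^{2w}$ points. Passing to this net changes
$\sum_p(\NN_p^s-\E\NN_p^s)$ by $\ll y^{-1}\sum b_p^s\le(\sum b_p^{2s})^{1/2}$. By
Hoeffding's inequality, the mean of the maximal modulus over the net is
$\ll(w\la\sum b_p^{2s})^{1/2}$. Finally, $\sum a_p^2\ll1$ and $\sum a_p^4\ll1/Y$. So we
obtain $y^{3/40}\la^{O(1)}$ for $s=1$ and $y^{-3/8}\la^{O(1)}$ for $s=2$. \cqfd

{\it The polynomial $Q_1$.} Fix a large $p$ and put $K=N/p$. Let $S_j$ be the sum of
Lemma \ref{cut} formed with $\chi_p$ and $\MM_j$. Then
\begin{equation}\label{v1}
V_p(z)\le a_p^2\sum_{j=0}^I\ \sum_{r\in\RR_j,\ r\le K}a_r^2\,|S_j(K/r)|^2 .
\end{equation}

We need two estimates for the sums over $r$. Let $f(r)=d(r)^2d_2(r_j)^{2\kappa+4}$ if
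$P^+(r)\le Y$ and $r_h=1$ for all $h<j$, and let $f(r)=0$ otherwise. This function is
multiplicative and bounded by a fixed power of $d_2$. On $\RR_j$ we have
$$
d(r)^2\le e^{-(\kappa+2)(I-j)}f(r).
$$
Write $\Pi(u)=\exp\sum f(\varpi)/\varpi$, summing over all primes $\varpi\le u$.
Since $\log\min(K,Y)\le\ell+\log(y/p)$, we get from (\ref{mertens}) that
$\Pi(K)\ll\theta_pe^{\kappa(I-j)}$. As $\sum_{r\le K}f(r)/r\ll\Pi(K)$, it follows that
\begin{equation}\label{rmass}
\sum_{r\in\RR_j,\ r\le K}a_r^2\ll\theta_p\,e^{-2(I-j)}.
\end{equation}
Together with Lemma \ref{cut}(i), this gives for every $\kappa$
\begin{equation}\label{v1a}
\E V_p(z)^{1/2}\ll a_p\theta_p^{1/2}\,\ell^{\kappa/4}L .
\end{equation}

For $\kappa<4$ we remove the factor $L$. We may assume that $\ell$ is large. Shiu's
theorem \cite{S} states that, uniformly for non-negative multiplicative $f$ bounded by
a fixed power of $d_2$,
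$$
\sum_{u-v<r\le u}f(r)\ll\frac v{\log u}\,\Pi(u),\qquad u\ge2,\quad\sqrt u\le v\le u.
$$
For an integer $x\in[1,w]$ take $u=K/x$ and $v=u/(x+1)$. This is allowed, and
$\log u\gg\ell$, because $w\le K^{1/20}$. We obtain
$$
\sum_{r\in\RR_j,\ [K/r]=x}a_r^2\ll\frac{\theta_p\,e^{-2(I-j)}}{x\,\ell}.
$$
The function $S_j$ is constant on $[x,x+1)$, and equals $S_j(w)$ beyond $w$. Hence the
sum over $r$ in (\ref{v1}) is
$$
\ll\theta_p\,e^{-2(I-j)}\Big(|S_j(w)|^2+\frac1\ell\int_0^\ell|S_j(e^v)|^2dv\Big),
$$
and Lemma \ref{cut}(ii) yields
\begin{equation}\label{v1b}
\E V_p(z)^{1/2}\ll a_p\theta_p^{1/2}\,\ell^{\kappa/4}\qquad(\kappa<4).
\end{equation}

As a function of $(z(m))_{m\le w}$, $V_p^{1/2}$ is a seminorm which depends only on
$\chi_p$. It satisfies the hypothesis of Lemma \ref{lln}, by (\ref{mass}) and
$\sum_{m\le w}a_m\ll w$. By orthonormality, $\sum_p\E V_p(z)\ll\la^\kappa$. Therefore
Lemmas \ref{cond} and \ref{lln} give
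$$
\E\|Q_1\|_\infty\ll\sup_z\sum_p\E V_p(z)^{1/2}+y^{1/10}+(Y\la^\kappa)^{1/2}.
$$
The last term equals $\sqrt y/\la$. Using (\ref{large}), (\ref{v1a}) and (\ref{v1b}),
we arrive at
\begin{equation}\label{q1}
\E\|Q_1\|_\infty\ll\frac{\sqrt y}\la\,\ell^{\kappa/4}\times
\begin{cases}1,&\kappa<4,\\ L,&\kappa\ge4.\end{cases}
\end{equation}

{\it The polynomial $Q_2$.} We may assume that $N>Y^2$, so that $\ell\asymp\la$. Write
$V_p=V'_p+V''_p$, according as $p$ is the smaller or the larger of the two large prime
factors of $u$. The two parts are treated symmetrically, and we consider $V'_p$.

Let $W_p$ be the conditional expectation of $V'_p$ given $\chi'_p$. Once $\chi'_p$ is
fixed, $V'_p=a_p^2\sum_{p'>p}\NN_{p'}^2$, where $\NN_{p'}$ depends only on
$\chi''_{p'}$ and satisfies the hypothesis of Lemma \ref{lln}. Hence
$\E\sup_z|V'_p-W_p|\ll a_p^2y^{-1/3}$. It follows that
\begin{equation}\label{vw}
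\E\sup_z\sum_p\big|(V'_p)^{1/2}-W_p^{1/2}\big|\ll y^{1/3},\qquad
\E\sup_z\sum_p|V'_p-W_p|\ll1.
\end{equation}

Let $\HH'_j$ and $\HH''_j$ be the sets of even and of odd indices in
$\{0,\dots,j-1\}$. Let $S'_j$ be the sum of Lemma \ref{cut} formed with $\chi'_p$ and
$\HH'_j$. By the orthonormality of the $\chi''_{p'}(m'')$,
$$
W_p(z)\le a_p^2\sum_{j=0}^I\ \sum_{p'}\ \sum_{r\in\RR_j,\ r\le N/p}\
\sum_{m''\in\MM(\HH''_j)}a_{p'}^2a_r^2a_{m''}^2\,
\Big|S'_j\Big(\frac N{pp'rm''}\Big)\Big|^2 .
$$
We use (\ref{large}), (\ref{rmass}) and Lemma \ref{euler} with $q=2$. They show that,
for given $j$, the weights $a_{p'}^2a_r^2a_{m''}^2$ have total mass
$$
\ll\frac{\log\la}\la\ \theta_p\,e^{-2(I-j)}\,e^{\kappa j/2}.
$$
Since $|\HH'_j|\le(j+1)/2$, Lemma \ref{cut}(i) gives
$$
\E W_p(z)^{1/2}\ll a_p\theta_p^{1/2}\,\la^{3\kappa/8-1/2}(\log\la)^{3/2}.
$$

The $W_p^{1/2}$ are again independent seminorms as in Lemma \ref{lln}, and
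$\sum_p\E W_p(z)\ll\la^\kappa$. Combining Lemmas \ref{cond} and \ref{lln} with
(\ref{vw}) and (\ref{large}), we get
\begin{equation}\label{q2}
\E\|Q_2\|_\infty\ll\frac{\sqrt y}\la
\Big(1+\la^{3\kappa/8-1/2}(\log\la)^{3/2}\Big).
\end{equation}

We now add (\ref{q0}), (\ref{q1}), (\ref{q2}) and (\ref{q3}). Recall that the last two
are needed only when $N>Y^2$, in which case $\ell\asymp\la$.
\smallskip

{\bf Case 1.} $\kappa<4$. Both $3\kappa/8-1/2$ and $\kappa/2-1$ are less than
$\kappa/4$. The total is $\ll\sqrt y\,\la^{-1}\ell^{\kappa/4}$.
\smallskip

{\bf Case 2.} $\kappa=4$. The three exponents coincide, and the largest extra factor is
the $\log^2\la\asymp L^2$ in (\ref{q3}).
\smallskip

{\bf Case 3.} $\kappa\ge4$ and $y\ge N^{1/2+\delta}$. For large $y$ we have $N\le Y^2$,
so only (\ref{q0}) and (\ref{q1}) remain.
\smallskip

This proves a).
\bigskip

{\bf Proof of the lower bound.} Weissler's inequality \cite{We}, extended to several
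variables by Bayart \cite{B}, states that for $1\le q\le2$ and Haar measure on the
torus,
$$
\Big\|\sum_mc_mz(m)\Big\|_q^2\ge\sum_m(q/2)^{\Omega(m)}|c_m|^2 .
$$
(See \cite{He} for a refinement when $q=1$.) We claim that if $x\ge1$ and $|c_m|=a_m$
for all $m\le x$, then
\begin{equation}\label{low}
\Big\|\sum_mc_mz(m)\Big\|_q\gg(1+\log x)^{\kappa q/4}.
\end{equation}
To see this, give the weight $(q/2)^{\Omega(m)}a_m^2$ to each squarefree $m$ with
$P^+(m)\le x^c$, where $c>0$ is a small constant. By (\ref{mertens}), the total weight
is
$$
\prod_{p\le x^c}(1+qa_p^2/2)\gg(1+\log x)^{\kappa q/2}.
$$
The weighted mean of $\log m$ is at most $\sum_{p\le x^c}a_p^2\log p\le\frac12\log x$.
By Markov's inequality, the $m\le x$ carry at least half of the weight. This proves
(\ref{low}).

Now replace $z_p$ by $\omega z_p$ for all $p\in(y/2,y]$, and extract from $Q$ the
coefficient of $\omega$. This does not increase the supremum, and leaves
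$$
\sum_{y/2<p\le y}a_pz_pH_p(z),\qquad
H_p(z)=\sum_{m\le N/p,\ P^+(m)\le y/2}\e_{pm}a_mz(m).
$$
The $H_p$ do not involve the primes of $(y/2,y]$. Consequently
\begin{equation}\label{proj}
\|Q\|_\infty\ge\sup_z\sum_{y/2<p\le y}a_p|H_p(z)|\ge\sum_{y/2<p\le y}a_p\|H_p\|_1 .
\end{equation}
By (\ref{low}) with $x=\min(N/y,y/2)$, we have $\|H_p\|_1\gg\ell^{\kappa/4}$. As
$d(p)\gg d(p)^2$, (\ref{weights}) gives $\sum_{y/2<p\le y}a_p\gg\sqrt y/\la$. This
proves b). \cqfd

For Rademacher signs, Khintchine's inequality and (\ref{low}) with $q=2$ give
$\E\|H_p\|_1\gg\|H_p\|_2\gg\ell^{\kappa/2}$. So (\ref{proj}) also yields the weighted
form of (\ref{lw}) stated in Remark \ref{r1}.

\section{Other results}

We first show that, for heavy weights, the integers with two large prime factors are a
real obstruction.

\begin{prop}
Let $d$ be as in Theorem \ref{t1}, and let $2\le y\le N^{1/3}$. There is $c=c(d)>0$
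such that
$$
M_{1/2}(N,y)\ge c\,\frac{\sqrt y}{\log y}\,\ell^{\kappa/3-1/2}.
$$
The exponent exceeds $\kappa/4$ when $\kappa>6$, for instance when $d=d_3$.
\end{prop}

{\bf Proof.} We may assume that $y$ is large. Extract from $Q$ the part of degree one
in the primes $p\in(y/4,y/2]$ and of degree one in the primes $p'\in(y/2,y]$. For each
value of the remaining coordinates, we get a bilinear form
$$
\sum_{p,p'}a_pa_{p'}H_{pp'}(z)\,z_pz_{p'}
$$
bounded by $\|Q\|_\infty$. Littlewood's $4/3$ inequality \cite{Li} gives
$$
\sum_{p,p'}|a_pa_{p'}H_{pp'}(z)|^{4/3}\ll\|Q\|_\infty^{4/3}.
$$
Integrate this over $z$. Since $N/(pp')\ge y$, each $H_{pp'}$ contains all the terms
$m\le y/4$. Thus $\|H_{pp'}\|_{4/3}\gg\la^{\kappa/3}$ by (\ref{low}). The sum of
$a_p^{4/3}$ over either interval is $\gg y^{1/3}/\la$. Hence
$\|Q\|_\infty\gg\sqrt y\,\la^{\kappa/3-3/2}$, and here $\ell\asymp\la$. \cqfd

To the left of the line $\s=1/2$ we obtain a smaller gain over random signs. It comes
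from Harper's theorem \cite{Ha} on Steinhaus random multiplicative functions. These are
the completely multiplicative $f$ whose values at the primes are independent and
uniform on $\T$. We need the following case of it:
\begin{equation}\label{harper}
\Big(\E\Big|\sum_{m\le x}f(m)\Big|^{3/2}\Big)^{2/3}
\ll\frac{\sqrt x}{(\log\log16x)^{1/4}},\qquad x\ge1.
\end{equation}

\begin{thm}\label{t2}
Let $d\equiv1$, $0\le\s<1/2$, $\delta>0$, $N\ge2$ and $\max(2,N^{1/2+\delta})\le y\le N$.
Then
$$
M_\s(N,y)\le C_{\s,\delta}\ \frac{N^{1/2-\s}\sqrt y}{\log y}\ L^{-1/4}.
$$
\end{thm}

In this range the mean supremum for Rademacher signs is
$\gg N^{1/2-\s}\sqrt y/\log y$. This is in \cite{LW1}, and also follows from the
analogue of (\ref{proj}). We do not prove a lower bound matching Theorem \ref{t2}.
\medskip

{\bf Proof.} We may assume that $N$ is large. Put now $Y=N^{1/2+\delta/2}$. Give
Rademacher signs to the $n$ with $P^+(n)\le Y$. By (\ref{ksz}), they contribute
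$\ll N^{1/2-\s}\sqrt Y$, which is negligible.

The other integers have the form $pm$ with $Y<p\le y$ and $m\le N/p<Y$. Take Steinhaus
functions $f_p$ and uniform points $\omega_p\in\T$, all independent, and set
$$
\e_{pm}={\rm sgn}\,\re(\omega_pf_p(m)),\qquad
H_p(z)=\sum_{m\le N/p}\e_{pm}(pm)^{-\s}z(m).
$$
We have to bound $\E\sup_z\sum_p|H_p(z)|$.

Symmetrize and apply the contraction principle (\cite{LT}, Lemma 6.3 and Theorem 4.12),
separately to the real and imaginary parts. With new Rademacher variables $\xi_p$, this
gives
$$
\E\sup_z\sum_p|H_p(z)|\ll\sup_z\sum_p\E|H_p(z)|+\E\sup_z\Big|\sum_p\xi_pH_p(z)\Big|.
$$
The last term is at most
$$
\sum_{m\le N/Y}\Big(\sum_{p\le N/m}(pm)^{-2\s}\Big)^{1/2}\ll N^{1/2-\s}\sqrt{N/Y},
$$
which is again negligible.

Finally, ${\rm sgn}\,\re\omega=\sum_{k\ {\rm odd}}\gamma_k\omega^k$ in $L^2(\T)$, with
$|\gamma_k|\le1/|k|$. Put
$$
U_k=\sum_{m\le N/p}f_p(m)^kz(m)(pm)^{-\s}.
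$$
Integrating first in $\omega_p$ and using Parseval's identity,
$$
\E|H_p(z)|\le\E\Big(\sum_k|\gamma_kU_k|^2\Big)^{1/2}
\le\Big(\sum_k|\gamma_k|^{3/2}\,\E|U_k|^{3/2}\Big)^{2/3}.
$$
Each $f_p^kz$ is a Steinhaus function. By (\ref{harper}), partial summation and
Minkowski's inequality, the right side is $\ll N^{1/2-\s}p^{-1/2}L^{-1/4}$. Summation
over $p\le y$ completes the proof. \cqfd

\end{document}
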